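\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\hfill$\blacksquare$\par}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\obs}{\beta_{\mathrm{obs}}}
\newcommand{\jam}{\beta_{\mathrm{jam}}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\Bad}{\mathrm{Bad}}

\begin{document}

\title{A short proof of the key-cast capacity under\\ node-based adversarial errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sayyari and Langberg on multiple key-cast against a causal adversary that observes $\ell_o$ nodes, corrupts $\ell_e$ nodes, and does both at $\ell_{oe}$ nodes. The theorem concerns single-source acyclic networks whose nodes are all $d$-vertex connected from the source. It states that the key-rate $d-\ell_o-\ell_e-2\ell_{oe}$ is achievable with perfect secrecy under additive errors whenever it is positive, and under overwrite errors whenever $d>\ell_o+2\ell_e+2\ell_{oe}$. Neither the rate nor the thresholds can be improved over this class of networks.

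Our scheme replaces the two authentication layers of the original proof by one three-symbol test. Under additive errors, the keys are determined by the source. Under overwrite errors, they equal the source's values outside an event of vanishing probability, on which they are redefined. The definition of key-cast permits this, and an example shows that our scheme needs it.
\end{abstract}

\begin{IEEEkeywords}
Multiple Key-Cast, Network Coding, Adversarial Errors, Algebraic Manipulation Detection, Perfect Secrecy.
\end{IEEEkeywords}

\section{Introduction}
Many distributed protocols assume that groups of users already hold common secret keys. Multiple key-cast is the problem of establishing such keys by network coding: a source generates randomness, the intermediate nodes process it, and each of several terminal sets decodes a key of its own. The problem is harder when nodes can be corrupted, since one such node may send a different error on each of its outgoing edges.

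Sayyari and Langberg \cite{SL} study an adversary that reads $\ell_o$ nodes, blindly jams $\ell_e$ nodes, and both reads and jams $\ell_{oe}$ nodes. Jamming is either \emph{additive} or by \emph{overwriting}. Their main result \cite[Theorem~1]{SL} determines the key-rate that can be guaranteed when every node is $d$-vertex connected from the source. Its proof has two layers. The first is a secure point-to-point protocol with its own MDS code, pairwise hashes, two kinds of consistency checks, and a maximum-clique decoder. This protocol delivers the parameters of a second hash, with which each node checks its parents. The proof also relies on a secrecy lemma from \cite{passive} and on the converses of \cite{zhang}.

Our contribution is a proof with a single layer. A node needs $d'=d-\ell_e-\ell_{oe}$ correct inputs. For every set of $d'$ paths leading to the node, the source computes a three-symbol check word for the corresponding inputs and splits it additively among those same paths. The node uses the first set whose check succeeds. Both thresholds on $d$ then express the same fact, namely that one of any $d'$ paths is hidden from the adversary. We need only two elementary lemmas, each proved in a few lines, and we also prove the converse.

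One point requires care. Perfect secrecy concerns everything that reaches the observed nodes, including the rare runs in which a relay accepts a forgery. The secrecy calculation in \cite[Appendix~B]{SL} is made for the correct shares and hashes, and does not treat those runs. We treat all runs. Under additive errors, the value computed by the source is exactly secret. Under overwrite errors, a deceived relay can leak part of this value (Remark~\ref{R:leak}). We show that the value is exactly secret conditioned on an event of probability at least $1-\epsilon$, and outside that event we define the key to be an independent uniform value. This satisfies the definition in \cite{SL}. We do not claim the stronger statement that, under overwrite errors, a key determined by the source alone is exactly secret.

Section~\ref{RelW} discusses the work on which we build, and Section~\ref{SysM} gives the model. Section~\ref{dCon} presents the lemmas, the scheme, and the theorem, and Section~\ref{Con} concludes. Complete proofs appear in the appendices.

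\section{Related Works}\label{RelW}
Three lines of work bear on our proof.

\subsection{Key-Cast with a Passive Adversary}
Key distribution by symmetric matrices and polynomials goes back to \cite{blom,blundo}. In \cite{shah}, this symmetry lets each node of a network compute its share from the shares of its neighbors. The idea is applied to key-cast in \cite{LE} for one observed node, and in \cite{passive} for several. Our data layer is that of \cite{passive,SL}, written with polynomials. Lemma~\ref{L:share} is \cite[Lemma~3.2]{passive}, for which we give a shorter proof.

\subsection{Limited-View Adversaries and Manipulation Detection}
The rate and the two thresholds appear in \cite{zhang} for parallel edges, and our converse uses the erasure and symmetrization attacks familiar from that setting. Short hashes turn errors into erasures in distributed storage \cite{pawar} and in secret sharing \cite{bitar}. From \cite{SL} we take the plan of correcting errors at every node with verification data routed from the source, and the use of causality to protect nodes that are themselves observed.

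Our test is a variant of the polynomial algebraic manipulation detection (AMD) code of Cramer et al.\ \cite{amd}, with a product term as in \cite{cabello}. Secret-sharing an AMD codeword and trying all subsets of shares is a standard route to robust secret sharing; see \cite{amd}. AMD codes are combined with list decoding in \cite{GS,WS}, and are applied to trusted-repeater networks in \cite{qkd}. What we add is the observation that this technique, applied directly to the inputs of each node, is all the authentication that key-cast needs, together with the secrecy analysis under attack.

\subsection{Secrecy under Active Attacks}
Causal error injection does not help an edge eavesdropper against a linear network code \cite{HOKC}, but it can help against a non-linear one \cite{HC}. Choosing inputs according to a test is a non-linear operation. For this reason we analyze the adversary's view during the attack, rather than in an error-free run.

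\section{System Model}\label{SysM}
We use the single-source model of \cite{SL}.

\paragraph{Network and Adversary Model}
The network is a directed acyclic graph $(\mathcal V,\mathcal E)$, possibly with parallel edges. It has a source $s$ with no incoming edges, and disjoint sets $\mathcal T_1,\dots,\mathcal T_m$ of terminals with no outgoing edges. The \emph{input} $X_v$ of a node $v$ is everything that arrives at $v$.

The adversary knows the network and the code. It picks disjoint sets $\beta_o,\beta_e,\beta_{oe}\subseteq\mathcal V\setminus\{s\}$ of sizes at most $\ell_o,\ell_e,\ell_{oe}$. Write $\obs=\beta_o\cup\beta_{oe}$ and $\jam=\beta_e\cup\beta_{oe}$. The adversary's \emph{view} is $V=(X_v)_{v\in\obs}$. On edges leaving $\jam$, an \emph{additive} jammer may add values of its choice to the transmitted symbols, and an \emph{overwrite} jammer may replace symbols by values of its choice.

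Communication respects the topological order. A node \emph{receives} its input after all its parents have transmitted, and it \emph{transmits} at some later time. The adversary schedules these steps and learns $X_v$ when $v\in\obs$ receives. It chooses the errors at a node when that node transmits, using all it has learned so far. In particular, as in \cite{SL}, it may read all observed non-descendants of $v$ before corrupting $v$, but an error at $v$ cannot depend on the input of a descendant of $v$. An \emph{attack} consists of the three sets and a possibly randomized strategy.

\paragraph{Key-Codes}
A key-code specifies a field $\F$, a blocklength $N$, and the operations of the nodes. Each edge carries a vector in $\F^N$. The source computes its transmissions from private randomness, and every other node computes its transmissions or its output from its input. Entropies are in base $q$.

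\paragraph{Secure Multiple Key-Cast}
A key-code has rate $R$ and error $\epsilon$ if, under every attack, there are random variables $K_1,\dots,K_m$ (the keys) with $H(K_i)\ge NR$, where $K_i$ takes values among the possible outputs of each terminal in $\mathcal T_i$, such that:
\begin{itemize}
\item \textbf{Reliability:} each terminal in $\mathcal T_i$ outputs $K_i$ with probability at least $1-\epsilon$.
\item \textbf{Perfect Secrecy:} $I(K_i;V)=0$ if $\obs\cap\mathcal T_i=\emptyset$.
\end{itemize}
As is usual in secret key agreement \cite{CN}, these conditions do not require any party to know $K_i$ with certainty.

\begin{definition}[Achievable Rate]
A rate $C$ is achievable if, for all $\epsilon,\gamma>0$, some key-code has rate $C-\gamma$ and error $\epsilon$. In the terminology of \cite{SL}, the instance then has key-capacity $C$.
\end{definition}

\begin{definition}[$d$-Vertex Connected]
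A node $v\ne s$ is $d$-vertex connected from $s$ if there are $d$ paths from $s$ to $v$, no two of which share an edge or an internal node. Parallel edges from $s$ to $v$ count as different paths.
\end{definition}

\section{Multiple Key-Cast in $d$-vertex Connected Networks}\label{dCon}
Throughout, let
\[
d'=d-\ell_e-\ell_{oe},\qquad \ell'=\ell_o+\ell_{oe},\qquad C=d'-\ell'.
\]
Thus $C=d-\ell_o-\ell_e-2\ell_{oe}$. We begin with two lemmas, proved in Appendix~\ref{A:lemmas}. The first provides secrecy and the second provides the test.

\begin{lemma}[Symmetric shares]\label{L:share}
Let $C>0$, and let $F(x,y)$ be uniform among the symmetric polynomials with coefficients in $\F^n$ and degree less than $d'$ in each variable. Let $A\subseteq\F\setminus\{0\}$ with $|A|\le\ell'$, and let $\rho\in\F\setminus A$. Then $F(\rho,y)\bmod y^{C}$ is uniform on its $q^{nC}$ possible values and is independent of $(F(a,y))_{a\in A}$.
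\end{lemma}

For $\bp\in\F^L$ and a \emph{seed} $(\alpha,r)\in\F^2$, define the \emph{check word}
\[
\bc(\bp;\alpha,r)=\bigl(\alpha,\ r,\ \alpha r+h_{\bp}(\alpha)\bigr),
\quad
h_{\bp}(\alpha)=\sum_{j=1}^{L}p_j\alpha^{j+1}.
\]
A pair $(\bp',\bc')\in\F^L\times\F^3$ \emph{passes} if $\bc'=\bc(\bp';c'_1,c'_2)$.

\begin{lemma}[The test]\label{L:test}
For $\bmu\in\F^L$ and $\bdelta\in\F^3$, let $\Pass(\bp,\bmu,\bdelta)$ be the set of seeds for which $(\bp+\bmu,\ \bc(\bp;\alpha,r)+\bdelta)$ passes. The size of this set
\begin{enumerate}
\item[(a)] is at most $(L+1)q$ if $\bmu\neq\boldsymbol 0$;
\item[(b)] does not depend on $\bp$.
\end{enumerate}
\end{lemma}

We now describe the scheme. For each $v\ne s$, fix $d$ disjoint paths from $s$ to $v$, and call their last edges the \emph{data edges} of $v$. Assign a nonzero point $\rho_v\in\F$ to each node $v\neq s$, and a nonzero point $\rho_e$ to each edge $e$ leaving $s$. These points are all distinct, except that terminals in the same set share one point. For an edge $e$ leaving $u\ne s$, put $\rho_e=\rho_u$. The $d$ data edges of a node then have distinct points.

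With $F$ as in Lemma~\ref{L:share}, the \emph{share} of $v$ is $f_v(y)=F(\rho_v,y)$, and the \emph{correct payload} of a data edge $e$ of $v$ is $f_v(\rho_e)\in\F^n$. The value intended for $\mathcal T_i$, which is the same as in \cite{SL}, is
\[
W_i=f_t\bmod y^{C}\qquad(t\in\mathcal T_i).
\]
A \emph{test} is a pair $(v,S)$, where $S$ is a set of $d'$ of the $d$ paths to $v$. There are $Q=(|\mathcal V|-1)\binom{d}{d'}$ tests, listed in a fixed order. Let $\bp_{v,S}\in\F^L$, with $L=nd'$, be the concatenation of the correct payloads on the last edges of the paths in $S$. The scheme is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Multiple key-cast with one layer of tests}\label{alg}
\begin{algorithmic}[1]
\State The source draws $F$ and puts the correct payload on every data edge leaving $s$.
\ForAll{tests $(v,S)$}
\State The source draws a fresh uniform seed $(\alpha,r)$ and $d'$ \emph{pieces} in $\F^3$, uniform subject to having sum $\bc(\bp_{v,S};\alpha,r)$. One piece is forwarded along each path of $S$.
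\EndFor
\ForAll{$v\ne s$ in topological order}
\State Node $v$ selects the first $S$ for which the payloads received on $S$, paired with the sum of the received pieces of $(v,S)$, pass. If none passes, it selects its first $S$.
\State It interpolates the polynomial $\hat f_v$ of degree less than $d'$ that takes these payloads at the points $\rho_e$.
\State It sends $\hat f_v(\rho_w)$ on each data edge $(v,w)$.
\EndFor
\State Each terminal $t$ outputs $\hat f_t\bmod y^{C}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Single-source setting, {\cite[Theorem~1]{SL}}]\label{T1}
Let
\begin{align*}
C_{\mathrm{add}}&=\begin{cases}C,&\text{if } d>\ell_o+\ell_e+2\ell_{oe},\\0,&\text{otherwise,}\end{cases}\\
C_{\mathrm{ow}}&=\begin{cases}C,&\text{if } d>\ell_o+2\ell_e+2\ell_{oe},\\0,&\text{otherwise.}\end{cases}
\end{align*}
In the model of Section~\ref{SysM}, the following hold.
\begin{enumerate}
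\item[(i)] If every node other than $s$ is $d$-vertex connected from $s$, then $C_{\mathrm{add}}$ is achievable under additive jamming and $C_{\mathrm{ow}}$ under overwrite jamming, with uniform keys. At positive rate, $K_i=W_i$ always under additive jamming, and $K_i=W_i$ outside an event of probability at most $\epsilon$ under overwrite jamming.
\item[(ii)] There is such a network in which no larger rates are achievable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendices~\ref{A:ach} and~\ref{A:conv}. The conditions on $d$ ensure that every test has a piece that the adversary can neither read in transit nor overwrite. The seed is therefore independent of the errors that the test must detect, and wrong payloads rarely pass. At least $d'$ paths to each node are not jammed, so some test does pass, and by induction all nodes recover their shares. For secrecy, we couple the runs of two polynomials that give the same shares to the observed nodes, and apply Lemma~\ref{L:share}.
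\end{proof}

\begin{remark}[Tightness]
As in \cite{SL}, optimality refers to the class of $d$-vertex connected networks. Particular networks can do better: if each terminal has $d$ edges from $s$, then rate $d$ is achievable.
\end{remark}

\begin{remark}[The exceptional event]\label{R:leak}
Under overwrite jamming one cannot always take $K_i=W_i$ in Algorithm~\ref{alg}. Let $d=5$ and $(\ell_o,\ell_e,\ell_{oe})=(2,1,0)$, so that $d'=4$ and $C=2$. Let $v_1,v_2$ have the same five non-source parents, let $w_j$ be a child of $v_j$, and add one terminal. Bring every in-degree up to five with edges from $s$. The first tests of $v_1$ and $v_2$ involve a common parent $u$. The adversary overwrites all that $u$ sends with zeros and observes $w_1,w_2$.

With positive probability both first tests pass with a wrong payload. Then $w_j$, whose four source edges reveal $f_{w_j}$, receives from $v_j$ a payload that is off by a nonzero multiple of $f_u(\rho_{v_j})$. The multiplier depends only on the set that $v_j$ selected. For each of the $16$ possible pairs of sets, the adversary thus knows $f_u$ at $\rho_{v_1},\rho_{v_2},\rho_{w_1},\rho_{w_2}$, hence all of $f_u$, hence the terminal's share at $\rho_u,\rho_{w_1},\rho_{w_2}$. This leaves at most $16q^n$ of the $q^{2n}$ values of $W_1$. The same leak occurs in \cite[Algorithm~1]{SL} if nodes interpolate through the first $d'$ vectors they accept.
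\end{remark}

\section{Conclusion}\label{Con}
One additively shared check word for each set of $d'$ paths suffices to prove the key-cast capacity theorem for $d$-vertex connected networks, in both jamming models. The price is an overhead of $3Q$ symbols per edge. It can be exponential in $d$, whereas the overhead in \cite{SL} is polynomial, but it does not depend on $n$ and does not affect the capacity. We leave open whether, under overwrite jamming with $\ell_e\ge1$, the same rate can be reached with exactly secret keys that depend only on the source's randomness.

\appendices

\section{Proofs of Lemmas~\ref{L:share} and~\ref{L:test}}\label{A:lemmas}
\begin{proof}[Proof of Lemma~\ref{L:share}]
Let $P(y)=\prod_{a\in A}(y-a)$, and let $w(y)$ be any polynomial of degree less than $C$ with coefficients in $\F^n$. Since $P(\rho)P(0)\ne0$, there is $g$ of degree less than $C$ with $P(\rho)P(y)g(y)\equiv w(y)\pmod{y^C}$. The polynomial
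\[
\Delta(x,y)=P(x)P(y)\bigl(g(x)+g(y)-g(\rho)\bigr)
\]
is symmetric and has degree less than $\ell'+C=d'$ in each variable. The map $F\mapsto F+\Delta$ preserves the law of $F$, fixes $F(a,y)$ for all $a\in A$, and adds $w$ to $F(\rho,y)\bmod y^C$. As $w$ is arbitrary, the lemma follows.
\end{proof}

\smallskip
\begin{proof}[Proof of Lemma~\ref{L:test}]
The pair passes exactly when
\[
\delta_1r+\delta_2(\alpha+\delta_1)+h_{\bp+\bmu}(\alpha+\delta_1)-h_{\bp}(\alpha)=\delta_3 .
\]
If $\delta_1\ne0$, each $\alpha$ determines one $r$, so there are exactly $q$ solutions. If $\delta_1=0$, the equation reads $h_{\bmu}(\alpha)+\delta_2\alpha-\delta_3=0$ and does not involve $\bp$. For $\bmu\ne\boldsymbol0$, its left side is a nonzero polynomial in $\alpha$ of degree at most $L+1$, because $h_{\bmu}$ has no constant or linear term. This gives at most $(L+1)q$ seeds.
\end{proof}

\section{Proof of Theorem~\ref{T1}(i)}\label{A:ach}
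Rate $0$ is trivial, so assume the relevant inequality on $d$.

\subsection*{Encoding and Decoding}
Run Algorithm~\ref{alg} with $q>\max\{|\mathcal V|+|\mathcal E|,\,L\}$. An edge carries at most one payload and at most one piece of each test, in fixed positions, so blocklength $N=n+3Q$ suffices. By the symmetry of $F$, the payload that $u\neq s$ sends on a data edge $(u,v)$, before any jamming of that edge, is
\begin{equation}\label{eq:payload}
\hat f_u(\rho_v)=f_v(\rho_u)+(\hat f_u-f_u)(\rho_v).
\end{equation}
We call $\hat f_u-f_u$ the \emph{share error} of $u$. For a test $(v,S)$, write $\bp=\bp_{v,S}$ and
\begin{align*}
\bmu&=(\text{payloads received on }S)-\bp,\\
\bdelta&=(\text{sum of received pieces})-(\text{sum of sent pieces}).
\end{align*}
The test passes exactly when its seed lies in $\Pass(\bp,\bmu,\bdelta)$. If $v$ selects $S$, its share error is the polynomial interpolating $\bmu$.

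\subsection*{Decoding Error Probability}
Fix an attack. Let $B=\obs$ under additive jamming and $B=\obs\cup\jam$ under overwrite jamming. In either case the assumption on $d$ gives $|B|<d'$. Hence every test has a path with no internal node in $B$. Choose one such path, and call its piece \emph{hidden}.

The non-hidden pieces are jointly uniform and independent of $F$ and the seeds. We condition on them and on the adversary's coins for the rest of the proof; all conclusions survive averaging over these values. What remains random is $F$ and the seeds, which are still independent and uniform.

The seeds of $v$ now enter only the hidden pieces addressed to $v$. Until $v$ receives, these pieces are merely forwarded. They are not observed, and at worst they are shifted by amounts that the adversary chooses. So nothing else in the run up to that moment depends on the seeds of $v$, and neither do the triples $(\bp,\bmu,\bdelta)$ of its tests. We may therefore \emph{draw the seeds of $v$ when $v$ receives, after these triples are fixed}. This holds whether or not $v$ is observed.

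By Lemma~\ref{L:test}(a), we can fix in advance, for every triple, a set $\Bad(\bp,\bmu,\bdelta)$ of exactly $(L+1)q$ seeds that contains $\Pass(\bp,\bmu,\bdelta)$ whenever $\bmu\ne\boldsymbol0$. Say that a test \emph{raises an alarm} if its seed lies in this set. (Alarms belong to the analysis; the nodes do not see them.) Given $F$ and all previously drawn seeds, each test raises an alarm with probability exactly $\eta=(L+1)/q$. The event $\mathcal A$ that some test raises an alarm thus satisfies
\begin{equation}\label{eq:alarm}
\Pr(\mathcal A\mid F)=1-(1-\eta)^Q\le Q\eta .
\end{equation}

\emph{Until an alarm is raised, all share errors are zero.} Indeed, suppose that this holds before $v$ receives and that $v$ raises no alarm. Since $|\jam|\le d-d'$, some $d'$ paths to $v$ have no jammed internal node. By \eqref{eq:payload}, their test has $\bmu=\boldsymbol0$ and $\bdelta=\boldsymbol0$, so it passes. Hence $v$ selects a passing test. That test raises no alarm, so it has $\bmu=\boldsymbol0$, and $\hat f_v=f_v$.

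\subsection*{Keys and Rate}
Under additive jamming let $K_i=W_i$. Under overwrite jamming let $K_i=W_i$ outside $\mathcal A$ and $K_i=U_i$ on $\mathcal A$, where $U_i$ is an independent uniform value that is never transmitted. This rule is the same for all attacks.

By Lemma~\ref{L:share}, $W_i$ is uniform, and by \eqref{eq:alarm} it is independent of $\mathcal A$. So $K_i$ is uniform and $H(K_i)=nC$. Outside $\mathcal A$, every terminal of $\mathcal T_i$ outputs $K_i$. The rate and the error therefore satisfy
\[
R=\frac{nC}{n+3Q},\qquad P_{\mathrm{err}}\le\frac{Q(nd'+1)}{q}.
\]
Choosing first $n$ and then $q$ large gives $R\ge C-\gamma$ and $P_{\mathrm{err}}\le\Pr(\mathcal A)\le\epsilon$.

\subsection*{Security Proof}
Under additive jamming let $V^*=V$. Under overwrite jamming let $V^*=V$ outside $\mathcal A$ and $V^*=\bot$ on $\mathcal A$. We claim that \emph{the law of $V^*$ given $F$ depends only on $(f_v)_{v\in\obs}$.}

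Take two values of $F$ that give the same shares to all observed nodes. We build their runs together, drawing seeds as nodes receive, and maintain two properties:
\begin{itemize}
\item the adversary has seen the same inputs in both runs, and hence has made the same moves;
\item every node that has received has the same share error in both runs.
\end{itemize}
Under overwrite jamming we also make the first alarm occur simultaneously in the two runs, and we stop there, since then $V^*=\bot$ in both.

Let $v$ be the next node to receive. In the two runs, each non-hidden piece arrives with the same value and each hidden piece with the same shift. So each test of $v$ has the same $\bdelta$ in both. There are three cases.

\emph{Case 1: $v\in\obs$.} Use the same seeds in both runs. Since $f_v$ is the same, so are the check words of $v$ and, by \eqref{eq:payload}, the arriving payloads. The only hidden pieces that enter $v$ are its own. Hence $X_v$ is the same in both runs, and so are the share error and the alarms of $v$.

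\emph{Case 2: $v\notin\obs$, additive jamming.} By \eqref{eq:payload}, each $\bmu$ is determined by earlier share errors and the added errors, so it is the same in both runs. By Lemma~\ref{L:test}(b), we can match the seeds of each test by a bijection of $\F^2$ so that the test passes in both runs or in neither. Then $v$ selects the same set and has the same share error.

\emph{Case 3: $v\notin\obs$, overwrite jamming.} All the sets $\Bad$ have equal size. We can therefore match the seeds of each test by a bijection so that the test raises an alarm in both runs or in neither. If there is no alarm, the share error of $v$ is zero in both.

In each case the new seeds of each run are independent and uniform given the past, so both runs have the correct law. They yield the same $V^*$, which proves the claim.

Now let $\obs\cap\mathcal T_i=\emptyset$. The observed nodes have at most $\ell'$ points, all nonzero and different from the point of $\mathcal T_i$. By Lemma~\ref{L:share} and the claim, $W_i$ is uniform given $V^*$. Under additive jamming this says that $I(K_i;V)=0$. Under overwrite jamming it says that $K_i=W_i$ is uniform given $V$ and the complement of $\mathcal A$. Also, $K_i=U_i$ is uniform given $V$ and $\mathcal A$. So again $I(K_i;V)=0$.\hfill$\blacksquare$

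\section{Proof of Theorem~\ref{T1}(ii)}\label{A:conv}
Take $d$ relays and one terminal set $\{t_1,t_2\}$. Join $s$ by $d$ parallel edges to each relay and to $t_1$, and join each relay to $t_2$ by one edge. Every node other than $s$ is $d$-vertex connected from $s$.

Fix a key-code of rate $R$ and error $\epsilon<1/10$. Let $\omega$ be the source's randomness, $\kappa(\omega)$ the output of $t_1$, and $x_J(\omega)$ the messages sent by a set $J$ of relays before jamming. No attack affects these. Under every attack, $t_2$ outputs $\kappa(\omega)$ with probability at least $1-2\epsilon$.

Let $O$ and $D$ be sets of relays with $|O|\le\ell'$. Suppose that $\kappa$ can be guessed from $x_O$, $x_D$, and independent coins, with error at most $4\epsilon$. Let $K$ be the key under the attack that observes $O$ and changes nothing. It is independent of $x_O$, takes at most $q^{dN}$ values, and differs from $\kappa$ with probability at most $\epsilon$. With $h_2$ the binary entropy function, Fano's inequality gives
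\begin{align*}
NR\le H(K\mid x_O)&\le N|D|+H(K\mid x_O,x_D)\\
&\le N|D|+h_2(5\epsilon)+5\epsilon dN .
\end{align*}
Letting $\epsilon\to0$, every achievable rate is at most $|D|$. It remains to find suitable $O$ and $D$.

\subsection*{The Rate Bound}
Partition the relays into $J,O,D$ with $|J|\le\ell_e+\ell_{oe}$, $|O|\le\ell'$, and $|D|=\max\{C,0\}$. In either model, jamming $J$ can turn its messages into independent uniform noise. So the decoder of $t_2$, applied to $x_O$, $x_D$, and such noise, guesses $\kappa$ with error at most $2\epsilon$. Achievable rates are therefore at most $\max\{C,0\}=C_{\mathrm{add}}$ in both models.

\subsection*{The Overwrite Threshold}
Suppose $d\le\ell_o+2\ell_e+2\ell_{oe}$. Partition the relays into $O,J,J'$ with $|O|\le\ell_o$ and $|J|,|J'|\le\ell_e+\ell_{oe}$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $x_O$, and consider
\[
Y=\bigl(x_O(\omega),\ x_J(\omega'),\ x_{J'}(\omega)\bigr).
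\]
This is the input of $t_2$ when the source holds $\omega$ and the adversary observes $O$, samples $\omega'$, and overwrites $J$. By symmetry, it is also the input when the source holds $\omega'$ and the adversary observes $O$, samples $\omega$, and overwrites $J'$. The output of $t_2$ on $Y$ thus equals each of $\kappa(\omega)$ and $\kappa(\omega')$ with probability at least $1-2\epsilon$. So $\kappa(\omega')$, which is computed from $x_O$ and independent coins, guesses $\kappa(\omega)$ with error at most $4\epsilon$. Taking $D=\emptyset$ shows that no positive rate is achievable.\hfill$\blacksquare$

\end{document}
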